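# Predicting the Biased Voter Process on Weighted Directed Graphs Is #P-Hard, and PSPACE-Complete with Floating-Point Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *biased voter process*, a mutant trait and a resident trait compete on the nodes of a graph, and a bias $r$ gives the relative fitness of the mutants. The *fixation probability* is the chance that the mutants take over from a given seed set. For $r=1$ it is easy to compute. We study $r\ne1$ on directed graphs with self-loops, under the promise that the fixation probability is close to $0$ or close to $1$. For every fixed rational $r\neq1$, telling the two cases apart is #P-hard when edge weights are written in binary. It is PSPACE-complete when weights are written in floating-point notation, which allows them to be doubly exponentially small. For $r>1$, the same hardness holds for finding a single seed within a factor $(1+\delta)/n$ of the optimum on $n$ nodes, for any fixed $\delta>0$, although the objective is monotone and submodular. With binary weights, the factor $1/n$ is achievable. Finally, in the limit $r\to0$, finding an exactly optimal seed set is PSPACE-hard even on unweighted directed graphs.

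## 1 Introduction

Models of invasion describe how a new opinion or mutation spreads through a network. Each such model comes with two algorithmic questions: how likely is an invasion to succeed, and where should it start? For cascade models the standard answers are simulation and greedy selection [Kempe et al., 2003].

The *voter process* [Clifford and Sudbury, 1973] differs from a cascade in that an agent can lose the new trait again. Its biased version, also called the death-Birth Moran process, is a basic model of natural selection on graphs. Durocher et al. [2022] showed that it can be simulated efficiently on undirected graphs. They proved that choosing optimal seeds is NP-hard for $r$ slightly above $1$ and in the limit $r\to0$. They also proved that for $r>1$ the fixation probability is submodular on all weighted directed graphs. Greedy selection therefore achieves a factor $1-1/e$ if it can evaluate that probability. They left the complexity of the evaluation open.

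The same question is recorded as open for the Birth-death Moran process by Petsinis et al. [2024]. For that process, simulation is efficient on undirected graphs [Díaz et al., 2014] and on some directed ones [Brewster et al., 2024], but takes exponential time in general [Díaz et al., 2016]. The closest hardness results concern richer models. Lieberman et al. [2005] proved NP-hardness, and Ibsen-Jensen et al. [2015] proved #P- and PSPACE-completeness, in models where an agent's reproduction depends on the types around it. Petsinis et al. [2024] proved that seed selection is inapproximable when different nodes may favor different types.

Here there is a single constant bias. The process is monotone, so it has no negation from which to build circuits. We show that it can nevertheless count and evaluate quantified formulas. Our graphs are directed and have self-loops, as the model of Durocher et al. permits. We prove the following.

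1. For every fixed rational $r\ne1$, predicting an almost certain winner is PSPACE-complete with floating-point weights (Theorem 1) and #P-hard with binary weights (Theorem 2). Both results also hold for the Birth-death process (Corollary 1).
2. For every fixed rational $r>1$ and binary weights, seed selection is approximable within $1/n$ and #P-hard to approximate within $(1+\delta)/n$. With floating-point weights the latter task is PSPACE-hard (Theorem 3).
3. In the limit $r\to0$, exact seed selection is PSPACE-hard on unweighted graphs, and is solvable in polynomial space (Theorem 4).

Every #P function can be approximated within the polynomial hierarchy [Stockmeyer, 1983]. By Theorem 2 and Toda's theorem [1991], the fixation probability cannot be, even to additive error $0.49$, unless the hierarchy collapses.

## 2 Preliminaries

**Population structure.** A graph $G=(V,E,w)$ is directed and strongly connected, has $n$ nodes and positive edge weights, and may have self-loops. Node $u$ *reads* $v$ with weight $w(v,u)$ if $(v,u)\in E$. The graph is *unweighted* if all weights are $1$.

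**The biased voter process.** Each node is a *mutant*, of fitness $r$, or a *resident*, of fitness $1$. In each step a uniformly random node $u$ is updated. It copies the type of a node $v$ that it reads, chosen with probability proportional to $w(v,u)$ times the fitness of $v$. Equivalently, all nodes are updated in continuous time at a common rate. We write $y_u=1$ if $u$ is a **resident** and $y_u=0$ otherwise, and we put $y_U=\prod_{u\in U}y_u$.

**Fixation probability.** Let $\mathrm{fp}_r(S)$ be the probability that all nodes eventually become mutants when the initial mutant set is $S$. Exchanging the two types gives
$$\mathrm{fp}_r(S)=1-\mathrm{fp}_{1/r}(V\setminus S).\tag{1}$$

**Computational problems.** Fix a rational $r>0$ and a constant $\delta\in(0,1/2)$. In *prediction*, we are given $G$ and $S$ with the promise that $\mathrm{fp}_r(S)\le\delta$ or $\mathrm{fp}_r(S)\ge1-\delta$, and must decide which holds. In *fixation maximization*, we are given $G$ and $k$, and must find a set of $k$ nodes that maximizes $\mathrm{fp}_r$.

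A *binary* weight is a rational number written in binary. A *floating-point* weight has the form $a\cdot2^e$, where the rational $a$ and the integer $e$ are written in binary. We use #P-hardness with respect to polynomial-time Turing reductions.

**Upper bounds.** The values $\mathrm{fp}_r(S)$ solve a nonsingular linear system whose bit size is exponential in the input, in either encoding. Rational arithmetic and determinants can be computed in polylogarithmic space [Borodin et al., 1983]. Hence fixation probabilities can be compared exactly in polynomial space, and both problems are solvable in polynomial space.

For $r=1$ we have $\mathrm{fp}_1(S)=\sum_{v\in S}\pi_v$. Here $\pi$ is the stationary distribution of the walk that moves from $u$ to $v$ with probability proportional to $w(v,u)$. The algorithm of Grassmann et al. [1985] finds $\pi$ in $O(n^3)$ arithmetic operations without subtraction, so mantissas of polynomial length give high relative precision. Thus prediction for $r=1$ takes polynomial time in both encodings.

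## 3 Computing the Fixation Probability

By (1) we may assume $r>1$. Put $\rho=r^2$. Constants in $O(\cdot)$ may depend on $r$.

Consider a node whose self-loop is much heavier than its other edges. It turns resident at a rate nearly proportional to the weight of the residents it reads. It turns mutant at nearly $\rho$ times the corresponding rate. We use such nodes, running at very different speeds, as the components of a computation.

### 3.1 Cascades

A *cascade* has two *terminals* $z$ and $h$, fixed at $y_z=1$ and $y_h=0$, and *cells* $1,\dots,m$, ordered from slowest to fastest. Cell $j$ has a list of *terms* $(c,U)$. In each term, $c>0$ is a weight and $U$ is a nonempty set of terminals and other cells, which $j$ is said to read. The weights of each cell sum to a number in $[1,2]$. The rates at which cell $j$ turns resident and mutant are
$$A_j=\sum_{(c,U)}c\,y_U\le2,\qquad B_j=\rho\sum_{(c,U)}c\,(1-y_U)\le2\rho .$$
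We often specify a cell by its *input* $A_j$, keeping $y_z$ and $y_h$ as symbols. The cascade is *linear* if every $U$ is a singleton.

**The ideal law.** Each cell treats the slower cells as frozen and the faster cells as being in equilibrium. Formally, we define operators $E_j$ that map functions of $y_1,\dots,y_m$ to functions of $y_1,\dots,y_j$. Let $E_m$ be the identity, and for $j=m,\dots,1$ put
$$a_j=(E_jA_j)|_{y_j=0},\qquad b_j=(E_jB_j)|_{y_j=1},$$
$$E_{j-1}f=\frac{a_j\,(E_jf)|_{y_j=1}+b_j\,(E_jf)|_{y_j=0}}{a_j+b_j}.$$
The *ideal law* samples $y_1,y_2,\dots$ in order, making cell $j$ a resident with probability $a_j/(a_j+b_j)$. Then $E_j$ is conditional expectation given $y_1,\dots,y_j$. All probabilities for cascades refer to this law.

The *value* of a cascade $C$ is $\mathrm{val}(C)=E_0y_1$. For an integer $N\ge2$, the cascade is *$N$-bounded* if all its weights, and all values of the sums $a_j+b_j$, are at least $2^{-N}$. We write $|C|$ for the length of its floating-point description.

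By induction from the fastest cell, the conditional law of cell $j$ depends only on the slower cells that $j$ reaches by a chain of reads through faster cells. Call $j$ *plain* if $E_jA_j$ does not depend on $y_j$. A plain cell has $a_j+b_j\ge1$. If $p$ is $E_jA_j$ divided by the total weight of $j$, then it is a resident with probability
$$g(p)=\frac{p}{p+\rho(1-p)}\in[p/\rho,\;p].$$

**Removing products.** A graph directly implements only linear cascades, so we must simulate products. We do this by amplifying the bias. The idea of squaring a bias comes from the star graph of Lieberman et al. [2005]. Weights and self-loops were used for amplification by Pavlogiannis et al. [2018].

Consider a block of consecutive linear cells, placed immediately before a cell $v$, whose cells read only each other and $v$. Suppose that, given all slower cells, $v$ is a mutant with a probability $p$ that does not depend on the block. The block is a *$(K,H)$-amplifier* if the following hold for every such $p$, given the cells before the block.

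1. Its first cell is a mutant with odds at least $Kp/(1-p)$. It is surely a mutant if $p=1$ and surely a resident if $p=0$.
2. Its first cell is a resident with probability at least $(1-p)/H$.
3. All its cells have $a_j+b_j\ge1/H$.

**Lemma 1.** *For each $i\ge0$ there is a $(K_i,H_i)$-amplifier with $2i+O(1)$ cells, where $K_i=4\cdot2^{2^i}$ and $\log H_i=O(2^i)$. Its weights are powers of two in $[1/K_i,1]$.*

*Proof.* For $i=0$, take $\lceil\log_\rho8\rceil$ cells, each reading the next with weight $1$. Each cell multiplies the mutant odds by $\rho$, and we may take $H_0=8\rho$.

Given a $(K,H)$-amplifier, add a cell $u$ before it and a cell $v'$ after it. The old block now amplifies $v'$. Cell $u$ reads the first cell of the old block with weight $1$, and $v'$ has input $y_u+y_v/K$. Thus $v'$ is plain, and its law depends only on $y_u$ and $p$. Write $a,b$ for the averaged rates of $u$.

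If $u$ is a resident, then $v'$ has mutant odds at least $p/(2K)$. The first cell of the old block then has mutant odds at least $p/2$, so $b\ge p/3$. Also $b=0$ if $p=0$.

If $u$ is a mutant, then $v'$ has resident odds at most $(1-p)/K$ and is a resident with probability at least $(1-p)/(2\rho K)$. Hence
$$\frac{1-p}{2\rho KH}\le a\le\frac{1-p}{K^2}.$$
The mutant odds of $u$ are $b/a$, and $a+b\le2\rho$. So the new block is a $(K^2/4,\,4\rho^2KH)$-amplifier. The claim follows by induction. ∎

**Lemma 2.** *From an $N$-bounded cascade $C$ with $m$ cells one can construct, in time polynomial in $|C|$ and $\log N$, a linear $O(mN)$-bounded cascade whose value is within $2^{-3N}$ of $\mathrm{val}(C)$.*

*Proof.* For each term $(c,U)$, append a private $(K_i,H_i)$-amplifier after all original cells. Follow it with a cell $v$ that reads each member of $U$ with weight $1/|U|$. In the term, replace $U$ by the first cell of this amplifier.

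Condition on the original cells. If $y_U=1$, that first cell is surely a resident. Otherwise $v$ has mutant odds at least $1/|U|$, so the first cell is a resident with probability at most $\zeta=(m+2)/K_i$. Thus, after averaging out the new cells, each rate of an original cell has changed by at most $2\rho\zeta$.

Let $\gamma=2^{-N}$, and take the least $i$ with $(5\rho/\gamma)^m\zeta\le\gamma^3/(8\rho)$, or any $i$ exceeding it by $O(1)$. Then $2^i=O(mN)$. Appendix A shows that the original cells keep $a_j+b_j\ge\gamma/2$ and that the value changes by at most $(5\rho/\gamma)^m\zeta$. Lemma 1 gives the required bounds for the new cells. ∎

### 3.2 From Cascades to Graphs

The next lemma is a quantitative form of the averaging principle for separated time scales; see Kurtz [1992]. Its proof is in Appendix A.

**Lemma 3.** *Take an $N$-bounded cascade $C$ with $m$ cells, and let $\Lambda\ge1$. Consider a continuous-time Markov chain on $\{0,1\}^m$ in which cells flip one at a time. Suppose cell $j$ turns resident at a rate within $1$ of $\Lambda^jA_j$, and mutant at a rate within $1$ of $\Lambda^jB_j$. Then, from every initial state,*
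$$\Big|\int_0^1\Pr[y_1(t)=1]\,dt-\mathrm{val}(C)\Big|\le(5\rho\,2^N)^m\,\frac m\Lambda .$$

We now turn the value of a cascade into the outcome of an invasion.

**Lemma 4.** *Let $C$ be an $N$-bounded cascade, let $\tau,\varepsilon\in[2^{-N},1]$ be powers of two, and let $L\ge1$ be an integer. One can construct a graph with a node $h$ such that:*

*(a) if $\mathrm{val}(C)\ge\tau/\varepsilon$, then $\mathrm{fp}_r(\{h\})\le9\rho\varepsilon$;*

*(b) if $\mathrm{val}(C)\le\tau\varepsilon$, then $\mathrm{fp}_r(\{h\})\ge1-9L\varepsilon$;*

*(c) $\mathrm{fp}_r(\{v\})\le1/L+\varepsilon$ for every $v\ne h$.*

*The number $n-L$ is polynomial in $|C|$ and $\log N$ and does not depend on $L$. The construction takes time polynomial in $|C|,L,\log N$ with floating-point weights, and polynomial in $|C|,L,N$ with binary weights.*

*Proof.* Apply Lemma 2, and let $m$ be the number of cells in the resulting linear cascade. Choose a power of two $\Lambda$ that makes the error in Lemma 3 at most $2^{-3N}$ for this cascade. Two small powers of two, $\theta$ and $\lambda$, are fixed below.

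*The graph.* The nodes are the cells, $h$, and $z_1,\dots,z_L$. Node $z_1$ serves as the terminal $z$.

- Every cell, and $h$, has a self-loop of weight $1$.
- Node $z_i$ reads $z_{i-1}$ with weight $1$, with indices taken modulo $L$.
- For each term $(c,\{v\})$, cell $j$ reads $v$ with weight $\theta\Lambda^jc$. It reads every remaining cell and terminal with weight $\theta^2$.
- There are two *light edges*: $h$ reads cell $1$ with weight $\theta\lambda$, and $z_1$ reads $h$ with weight $\theta\lambda\tau$.

This graph is strongly connected. Let every node be updated at rate $r/\theta$. While $h$ is a mutant and $z_1$ is a resident, cell $j$ turns resident and mutant at the rates
$$\frac{\Lambda^jA_j+O(m\theta)}{1+O(\theta\Lambda^m+m\theta^2)}\qquad\text{and}\qquad\frac{\Lambda^jB_j+O(m\theta)}{1+O(\theta\Lambda^m+m\theta^2)}.$$
Choose $\theta$ so that these rates satisfy the hypothesis of Lemma 3. Take it also small enough that the non-loop weights into each cell are at least $\theta^2$ and sum to at most $1$.

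*Settling.* Call a configuration *settled* if all nodes agree, or if the cycle $z_1,\dots,z_L$ is uniform and disagrees with $h$. The *quiet process* is the process with the light edges deleted. In it, $h$ never changes, and the number of mutants on the cycle is a martingale. So the cycle ends up mutant with probability equal to its initial fraction of mutants.

From any configuration, the quiet process settles within $n$ steps with probability at least $p_*=(\theta^2/(2\rho n))^n$. Indeed, it suffices that $z_2,\dots,z_L$ are updated in order and that every cell then copies $z_1$. So it settles in at most $n/p_*$ expected steps.

A step of the true process uses a light edge with probability at most $\rho\lambda$. Choose $\lambda\le\varepsilon p_*/(4\rho n)$. Then, except with probability $\varepsilon$, the two processes can be coupled to agree until they settle.

If the seed is $v\neq h$, the quiet process settles in mutant extinction with probability at least $1-1/L$. This proves (c).

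*The race.* Call a configuration *contested* if $h$ is a mutant and the whole cycle is resident. The seed set $\{h\}$ is contested. A contested phase ends when $h$ flips or $z_1$ flips. These events have rates $\lambda_hy_1$ and $\lambda_z$, for constants
$$\lambda_h\in[\lambda/2,\lambda],\qquad\lambda_z\in[\lambda\tau/2,\rho\lambda\tau].$$
Until then, the cells follow the chain of Lemma 3.

Consider a unit time interval that starts in a contested configuration, and let $\mu$ be the integral in Lemma 3 for this initial state. We have $|\mu-\mathrm{val}(C)|\le2\cdot2^{-3N}\le\tau\varepsilon/2$. Since $\lambda_h+\lambda_z\le1/2$, the phase survives the interval with probability at least $1/2$ along any trajectory of that chain. So the probabilities $P_h$ and $P_z$ that it ends in this interval by a flip of $h$ or of $z_1$ satisfy
$$\lambda\mu/4\le P_h\le\lambda\mu,\qquad\lambda\tau/4\le P_z\le\rho\lambda\tau .$$

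In case (a), $\mu\ge\tau/(2\varepsilon)$, so $P_z\le8\rho\varepsilon P_h$. Summing over intervals, $z_1$ flips first with probability at most $8\rho\varepsilon$. If $h$ flips first, extinction follows with probability at least $1-\varepsilon$. This proves (a).

In case (b), $\mu\le2\tau\varepsilon$, so $h$ flips first with probability at most $8\varepsilon$. After $z_1$ flips, the quiet process settles in fixation with probability $1/L$, and in a contested configuration otherwise. Hence the largest extinction probability $x$ over contested configurations satisfies $x\le8\varepsilon+\varepsilon+(1-1/L)x$. This proves (b).

Finally, the exponents of $\Lambda,\theta,\lambda$ can be taken to be at most $N\cdot\mathrm{poly}(|C|,L,\log N)$ in absolute value. This gives the running times. ∎

### 3.3 Hardness with Floating-Point Weights

We represent truth by a rare event. As in the arithmetization of Shamir [1992], existential quantifiers become sums and universal quantifiers become products. Without negation, we cannot prevent a variable and its complement from being true together. Instead, every true literal costs a small factor $\xi$, so inconsistent assignments contribute only at higher order in $\xi$.

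**Lemma 5.** *Given a quantified 3-CNF formula and $\varepsilon=2^{-b}$ with $b$ in unary, one can compute in polynomial time an integer $N$ in binary, an $N$-bounded cascade $C$, and a power of two $\tau$, with $\tau,\varepsilon\in[2^{-N},1]$, such that the following holds. If the formula is true, then $\mathrm{val}(C)\ge\tau/\varepsilon$. If it is false, then $\mathrm{val}(C)\le\tau\varepsilon$.*

*Proof.* Let the formula be $Q_1x_1\cdots Q_\ell x_\ell\,\psi$, where $\psi$ has $d$ clauses. Let $\xi<1$ be a power of two to be chosen. From slowest to fastest, the cells are:

1. an output cell;
2. for $i=1,\dots,\ell$, two *branch cells* $s_i,\bar s_i$ followed by two *literal cells* $x_i,\bar x_i$;
3. one cell for each clause.

A literal cell has input $\xi y_z+y_h$. So the literal cells are independent, and each is a resident with probability $\alpha=\xi/(\xi+\rho)$. Note that $\xi/(2\rho)\le\alpha\le\min(\xi,1/2)$. The input of a clause cell is the average of $y$ over its three literal cells.

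Let $M_{\ell+1}$ be the product of $y$ over all clause cells, and put
$$M_i=\begin{cases}(y_{s_i}+y_{\bar s_i})/2&\text{if }Q_i=\exists,\\ y_{s_i}y_{\bar s_i}&\text{if }Q_i=\forall.\end{cases}$$
Cell $s_i$ has input $y_{x_i}M_{i+1}$, cell $\bar s_i$ has input $y_{\bar x_i}M_{i+1}$, and the output cell has input $M_1$. The reading relation is acyclic, so all cells are plain.

The only slower cells reached from $s_i$ or $\bar s_i$ are literal cells of index below $i$. Let $\sigma$ be the state of those literal cells, and let $q_i(\sigma)$ be the conditional expectation of $M_i$. Given $\sigma$, the cells $s_i$ and $\bar s_i$ are independent, and
$$\Pr[y_{s_i}=1\mid\sigma]=g\big(\alpha(1-\alpha)\,q_{i+1}(\sigma,1,0)+\alpha^2q_{i+1}(\sigma,1,1)\big).\tag{2}$$
The same holds for $\bar s_i$, with $(0,1)$ in place of $(1,0)$.

If exactly one cell of each literal pair in $\sigma$ is a resident, we regard the resident literals as an assignment to $x_1,\dots,x_{i-1}$. We then call $\sigma$ *winning* or *losing* according to whether the remaining formula is true or false.

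Let $D_{\ell+1}=0$. Let $D_i=D_{i+1}+1$ if $Q_i=\exists$, and $D_i=2(D_{i+1}+1)$ otherwise. Let $\kappa_{\ell+1}=(3\rho)^{-d}$ and $\kappa_i=(\kappa_{i+1}/(4\rho^2))^2$. We claim that:

1. $q_i(\sigma)\le\xi^{D_i}$ for every $\sigma$;
2. $q_i(\sigma)\le(\ell+1-i)\,\xi^{D_i+1}$ if $\sigma$ is losing;
3. $q_i(\sigma)\ge\kappa_i\,\xi^{D_i}$ if $\sigma$ is winning.

For $i=\ell+1$, the clause cells are independent given $\sigma$. A violated clause is never a resident, and a satisfied clause is a resident with probability at least $1/(3\rho)$. So the claims hold.

Assume them for $i+1$. By (2), every branch cell is a resident with probability at most $\xi^{D_{i+1}+1}$. For a branch that leads to a losing assignment, this probability is at most
$$\xi(\ell-i)\,\xi^{D_{i+1}+1}+\xi^2\xi^{D_{i+1}}=(\ell+1-i)\,\xi^{D_{i+1}+2}.$$
For a branch that leads to a winning assignment, it is at least $\kappa_{i+1}\xi^{D_{i+1}+1}/(4\rho^2)$. Taking the average of the two branches for $\exists$, and their product for $\forall$, gives all three claims for $i$.

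The value is $g(q_1)$. It is at least $\kappa_1\xi^{D_1}/\rho$ for a true formula and at most $\ell\,\xi^{D_1+1}$ for a false one. Choose $\xi$ to be an even power of two with $\sqrt\xi\le\varepsilon\kappa_1/(\rho\ell)$, and put $\tau=\xi^{D_1+1/2}$. This gives the required gap. Since $D_1\le2^{\ell+1}$ and $\log(1/\kappa_1)=O(2^\ell d)$, we can do so with $N=\log_2(1/\tau)$ having polynomially many bits. ∎

**Theorem 1.** *For every fixed rational $r\ne1$ and $\delta\in(0,1/2)$, prediction on directed graphs with floating-point weights is PSPACE-complete. For $r>1$ this holds even with a single seed.*

*Proof.* Membership was shown in Section 2. Deciding quantified 3-CNF formulas is PSPACE-complete [Stockmeyer and Meyer, 1973]. For $r>1$, apply Lemma 5 and then Lemma 4, with $L=1$ and $9\rho\varepsilon\le\delta$. For $r<1$, use (1). ∎

### 3.4 Hardness with Binary Weights

With binary weights we must keep $N$ polynomial. Encoding a count in the value of a cascade is easy, but consecutive counts then differ by a factor exponentially close to $1$. We enlarge this difference by iterating a map with a repelling fixed point, as Moore and Shannon [1956] did for relay circuits. Their construction copies the circuit in each iteration. Using feedback, we need only two new cells per iteration.

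**Lemma 6.** *Let $\Gamma$ be an undirected graph with $\nu$ vertices, none isolated, and with $I$ independent sets. Given $\Gamma$, an integer $1\le t\le2^\nu$, and $\varepsilon=2^{-b}$ with $b$ in unary, one can compute in polynomial time an $N$-bounded cascade $C$, with $N$ polynomial, such that the following holds for $\tau=\varepsilon/8$. If $I>t$, then $\mathrm{val}(C)\ge\tau/\varepsilon$. If $I\le t$, then $\mathrm{val}(C)\le\tau\varepsilon$.*

*Proof.* Put $\xi=\varepsilon^2/8$. The numbers $c\le1$ and $J\ge1$ are chosen below. From slowest to fastest, the cells are
$$u_J,\ s_{J-1},u_{J-1},\ \dots,\ s_0,u_0,$$
followed by a cell for each vertex of $\Gamma$ and then a cell for each edge. Write $u_{J+1}=h$. The inputs are as follows.

| Cell | Input |
|---|---|
| vertex $v$ | $\rho(1+\rho)^{-\deg v}\,y_z+y_{u_1}$ |
| edge $vv'$ | $(y_v+y_{v'})/2$ |
| $u_0$ | $\xi\prod_{\text{edges }e}y_e+y_{u_1}$ |
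| $s_j$ | $y_{u_j}$ |
| $u_{j+1}$ | $y_{u_j}y_{s_j}+c\,y_{u_{j+2}}$ |

We show by induction that the conditional law of $u_j$ depends only on $u_{j+1}$, and that $u_j$ is surely a resident when $u_{j+1}$ is. Let $\omega_j$ be the resident odds of $u_j$ when $u_{j+1}$ is a mutant.

*The count.* If $u_1$ is a resident, then so are all vertex cells, all edge cells, and $u_0$. Suppose $u_1$ is a mutant. The vertex cells are then independent, and $v$ is a resident with a probability $p_v\le1/2$ satisfying $p_v=(1-p_v)(1+\rho)^{-\deg v}$. An edge cell is a resident with probability $1$, $1/(1+\rho)$ or $0$ when it has zero, one or two mutant endpoints.

So every independent set of mutants contributes the same amount $P=\prod_vp_v$ to the expectation of $\prod_ey_e$, and other sets contribute nothing. Therefore $\omega_0=\omega(I)$, where
$$\omega(x)=\frac{\xi Px}{\rho(1+\xi-\xi Px)}.$$
Let $\omega_*=\omega(t)$. Since $Pt\le1$, we have $\omega_*\le\xi$. If $I\le t$, then $\omega_0\le\omega_*$. If $I>t$, then $\omega_0\ge(1+2^{-\nu})\,\omega_*$, because $\omega(x)/x$ is increasing.

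*The iteration.* Given $u_{j+1}$, the cells $u_j$ and $s_j$ are independent. Both are residents if $u_{j+1}$ is. Otherwise their resident odds are $\omega_j$ and $\omega_j/\rho$. Hence the averaged rates of $u_{j+1}$ are
$$a=\frac{\omega_j^2}{(1+\omega_j)(\rho+\omega_j)}+c\,y_{u_{j+2}},\qquad b=\rho c\,(1-y_{u_{j+2}}).$$
This completes the induction and gives $a+b\ge c$. All cells other than $u_1,\dots,u_J$ are plain. Moreover $\omega_{j+1}=F(\omega_j)$, where
$$F(x)=\frac{x^2}{\rho c\,(1+x)(\rho+x)}.$$

Choose $c=\omega_*/\big(\rho(1+\omega_*)(\rho+\omega_*)\big)$, so that $F(\omega_*)=\omega_*$. The map $F$ is increasing, and for $x\le1/4$,
$$\frac{d\log F}{d\log x}=2-\frac x{1+x}-\frac x{\rho+x}\ge\frac32 .$$

If $I\le t$, then $\mathrm{val}(C)\le\omega_J\le\omega_*\le\tau\varepsilon$. If $I>t$, then $\log(\omega_j/\omega_*)$ grows by a factor of at least $3/2$ per step until $\omega_j\ge1/4$. From then on $\omega_j\ge1/4$ persists. For a suitable $J=O(\nu+\log\log(1/\omega_*))$ we get $\mathrm{val}(C)\ge1/5\ge\tau/\varepsilon$. All weights are rationals of polynomial length, so $N$ is polynomial. ∎

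**Theorem 2.** *For every fixed rational $r\ne1$ and $\delta\in(0,1/2)$, prediction on directed graphs with binary weights is #P-hard. For $r>1$ this holds even with a single seed.*

*Proof.* Counting independent sets is #P-complete [Provan and Ball, 1983], and isolated vertices can be removed. Apply Lemma 6 and then Lemma 4, with $L=1$ and $9\rho\varepsilon\le\delta$. One prediction query then decides whether $I>t$, and binary search finds $I$. For $r<1$, use (1). ∎

In the *Birth-death Moran process*, a node $v$ is chosen with probability proportional to its fitness. It passes its type to $u$ with probability $w(v,u)/W_v$, where $W_v=\sum_xw(v,x)$.

**Corollary 1.** *Theorems 1 and 2 also hold for the Birth-death Moran process.*

*Proof.* Equation (1) and membership in PSPACE hold as before. The lemmas on cascades use only that $\rho>1$ is rational, so let $\rho$ now be the mutant fitness. Take the graph of Lemma 4 with $L=1$. In it, $W_v=1+O(n\theta\Lambda^m)$ for all $v$.

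Let each node reproduce at $1/\theta$ times its fitness. Then $u$ turns resident at rate $\sum_vy_vw(v,u)/(\theta W_v)$ and mutant at rate $\rho\sum_v(1-y_v)w(v,u)/(\theta W_v)$. For small $\theta$, these rates satisfy the hypothesis of Lemma 3 and the bounds on $\lambda_h$ and $\lambda_z$. Define the quiet process by ignoring births along the light edges. The bounds $p_*$ and $\rho\lambda$ remain valid, so the proof of Lemma 4 applies. ∎

## 4 Invasion with Favorable Bias

We turn to fixation maximization for $r>1$. Theorem 2 obstructs the evaluation step of the greedy algorithm, but another algorithm might find good seeds without evaluating them. We show that, in the worst case, essentially nothing improves on ignoring the bias.

**Lemma 7.** *Let $r>1$, and let $S$ consist of the $k$ nodes with the largest $\pi_v$. Then $\mathrm{fp}_r(S)\ge k/n$.*

*Proof.* For $r=1$, the total $\pi$-weight of the mutants is a martingale. Raising $r$ can only raise the probability that an updated node becomes a mutant. So for $r>1$ this weight is a bounded submartingale, and optional stopping gives $\mathrm{fp}_r(S)\ge\sum_{v\in S}\pi_v\ge k/n$. ∎

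**Theorem 3.** *Fix a rational $r>1$ and a constant $\delta>0$. On directed graphs with binary weights, fixation maximization can be approximated within a factor $1/n$ in polynomial time. Finding a seed set within a factor $(1+\delta)/n$ of the optimum is #P-hard with binary weights and PSPACE-hard with floating-point weights, even for $k=1$.*

*Proof.* Lemma 7 gives the algorithm. For hardness, take an instance of length $b$ for Lemma 6 or Lemma 5, and put $\varepsilon=2^{-b}$. Apply Lemma 4 with $L$ polynomial in $b$ and large enough that $n\le(1+\delta/2)L$. Then $n^2\varepsilon\to0$, and we may assume that $b$ is large.

In case (b) of Lemma 4, $\mathrm{fp}_r(\{h\})=1-o(1)$. By (c), every other seed achieves at most $(1+\delta/2+o(1))/n$. So the approximation must return $h$.

In case (a), $\mathrm{fp}_r(\{h\})<1/n^2$, whereas the optimum is at least $1/n$ by Lemma 7. So the approximation cannot return $h$. Its output therefore decides the instance. ∎

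## 5 Invasion with Unfavorable Bias

Durocher et al. [2022] proved that maximizing $\mathrm{fp}_0=\lim_{r\to0}\mathrm{fp}_r$ is NP-hard on undirected graphs. We show that on directed graphs it is PSPACE-hard, with no weights at all.

In the limit process, an updated node becomes a resident exactly when it reads at least one resident. This chain is absorbed almost surely from every configuration, so by continuity its fixation probability is $\mathrm{fp}_0$. We will express the difference between two values of $\mathrm{fp}_0$ as a signed sum over the plays of a game.

### 5.1 Toggle Games

A *toggle game* has a finite set of *places*, and a *marking* is a set of places. A *toggle* $e$ consists of disjoint sets of places $F_e\ne\emptyset$ and $Z_e$, and a sign $s_e=\pm1$. It can be applied to a marking $M$ if $M\cap Z_e=\emptyset$, and it yields $M\triangle F_e$. We call $Z_e$ its *guard*. One place $\star$ is distinguished. A *play* is a sequence of toggles leading from $\{\star\}$ to $\emptyset$, and its sign is the product of their signs.

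The next proof uses the fact that a deterministic computation keeps its answer when steps may also be undone [Lewis and Papadimitriou, 1982].

**Lemma 8.** *There is a PSPACE-complete language $\mathcal A$ and a polynomial-time map from words $x$ to toggle games with $|F_e|,|Z_e|=O(1)$ such that:*

1. *some play flips $\star$ only in its first step;*
2. *every play has sign $+1$ if $x\in\mathcal A$, and sign $-1$ otherwise.*

*Proof.* By padding, some PSPACE-complete language is decided by a deterministic one-tape machine that stays within the $\ell$ positions of its input $x$. We may assume that every step moves the head and changes the scanned symbol. We may also assume that the machine starts at position $1$ in state $q_0$, and halts there in state $\mathrm{acc}$ or $\mathrm{rej}$.

*Rules.* We first build a system of rules $X\to Y$, where $X$ and $Y$ are disjoint sets of places. A rule *fires forward* if all of $X$ and none of $Y$ is marked, and it replaces $X$ by $Y$. A *backward* firing is the reverse.

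The places are $\star$, $\mathrm{busy}$, the tape places $[i,a]$, and the *control places* $\langle i,q\rangle$, $\mathrm{load}_i$, $\mathrm{acc}_i$ and $\mathrm{rej}_i$. We identify $\mathrm{load}_{\ell+1}=\langle1,q_0\rangle$, $\mathrm{acc}_1=\langle1,\mathrm{acc}\rangle$ and $\mathrm{rej}_1=\langle1,\mathrm{rej}\rangle$. For $1\le i\le\ell$, the rules are:

- $\emptyset\to\{\mathrm{busy},\mathrm{load}_1\}$ and $\{\mathrm{load}_i\}\to\{\mathrm{load}_{i+1},[i,x_i]\}$;
- $\{\langle i,q\rangle,[i,a]\}\to\{\langle i',q'\rangle,[i,a']\}$ for each step of the machine;
- $\{\mathrm{acc}_i,[i,a]\}\to\{\mathrm{acc}_{i+1}\}$ for each symbol $a$, and likewise for $\mathrm{rej}$;
- the two *final rules* $\{\mathrm{acc}_{\ell+1},\mathrm{busy}\}\to\{\star\}$ and $\{\mathrm{rej}_{\ell+1},\mathrm{busy}\}\to\{\star\}$.

Each place occurs in $O(1)$ rules.

Call a marking *valid* if it is empty, or if it consists of $\mathrm{busy}$, one control place, and one tape place for each live position. The live positions are $1,\dots,i-1$ under $\mathrm{load}_i$, all positions under $\langle i,q\rangle$, and $i,\dots,\ell$ under $\mathrm{acc}_i$ or $\mathrm{rej}_i$.

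Non-final rules preserve validity in both directions, and each valid marking has at most one forward successor. So each connected component of valid markings, under non-final rules, has at most one sink. The left sides of the two final rules are sinks. Hence they lie in different components, and $\emptyset$ lies in the component of the machine's answer.

Every marking reachable from $\{\star\}$ is valid after removing $\star$. Among such markings, a final rule connects only its own left side to $\{\star\}$. Thus each of the two components above can be entered or left only by its own final rule. It follows that a firing sequence from $\{\star\}$ to $\emptyset$ uses the rejecting final rule an odd number of times if and only if $x\notin\mathcal A$. Reversing the run of the machine gives such a sequence, and it touches $\star$ only in its first firing.

*Toggles.* For each rule $R=(X\to Y)$, add a place $m_R$ and two toggles. One flips $X\cup\{m_R\}$ and is guarded by $Y$. The other flips $Y\cup\{m_R\}$ and is guarded by $X$. Both are also guarded by $m_{R'}$ for every other rule $R'$ that shares a place with $R$. The toggle of the rejecting final rule that flips $\star$ has sign $-1$. All others have sign $+1$.

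Each firing can be carried out by two toggles, which proves the first claim.

For the second, call $R$ *open* while $m_R$ is marked. Open rules share no places, and no other rule changes the places of an open rule. If $R$ is closed by the toggle that opened it, the net effect is nil and the two signs cancel. If it is closed by its other toggle, the two guards force one side of $R$ to have been full and the other empty at the opening. The net effect is then a legal firing. Ordering these pairs of toggles by closing time turns any play into a firing sequence from $\{\star\}$ to $\emptyset$. The play has one factor $-1$ for each firing of the rejecting final rule. ∎

### 5.2 Hardness of Optimization

**Lemma 9.** *From a game as in Lemma 8 one can construct, in polynomial time, an unweighted graph with nodes $\star^+$ and $\star^-$ such that the following holds. The unique maximizer of $\mathrm{fp}_0$ among sets of size $n-1$ is $V\setminus\{\star^+\}$ if all plays have sign $+1$, and $V\setminus\{\star^-\}$ if all have sign $-1$.*

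*Proof.* The *core* of the graph consists of two *twins* $p^+,p^-$ for each place $p$, and three *drivers* $d_1,d_2,d_3$. All other nodes are *traps*. A trap on a nonempty set $U$ of core nodes reads $U$ and itself. The core is wired as follows.

- $d_2$ reads $d_1$, and $d_3$ reads $d_2$.
- $d_1$ reads $d_3$ and both twins of $\star$.
- The twins of $\star$ read all traps.
- All other twins read only $d_1$.

A resident trap stays resident forever, which prevents fixation. Mutant traps have no influence on the core. Let $q(y)$ be the fixation probability when the core is in state $y$ and all traps are mutants. With updates at rate $1$,
$$q(0)=1,\qquad(\mathcal Lq)(y)=\Phi(y)\,q(y)\quad\text{for }y\ne0.\tag{3}$$
Here $\mathcal L$ is the generator of the core while all traps are mutants, and $\Phi(y)$ is the number of traps that read a resident.

*The traps.* Put $\Delta_p=y_{p^+}-y_{p^-}$ and
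$$W=\sum_es_e\prod_{p\in F_e}\Delta_p\prod_{p\in Z_e}(1-\Delta_p^2).$$
Let $\mathrm{OR}_U=1-\prod_{u\in U}(1-y_u)$. Each summand of $W$ is integer-valued, depends on $O(1)$ nodes, and vanishes at $y=0$. Expanding in the variables $1-y_u$ therefore gives $-W=\sum_Uc_U\mathrm{OR}_U$. The sets $U$ are nonempty and have size $O(1)$, the $c_U$ are integers, and $\sum|c_U|$ is polynomial. Define
$$\Phi_0=\sum_U|c_U|\sum_{U'\sim U}\mathrm{OR}_{U'}+\sum_{u\text{ in the core}}k_uy_u,$$
where $U'$ ranges over the images of $U$ under swaps of twins. We take $k_u=K$ for the twins of $\star$ and $k_u=K'\ge K$ for other core nodes, where $K$ exceeds the number of toggles.

The function $\Phi_0-W$ is a nonnegative integer combination of the functions $\mathrm{OR}_U$. We create one trap on $U$ for each copy of $\mathrm{OR}_U$, so that $\Phi=\Phi_0-W$. The graph is strongly connected, and both $\mathcal L$ and $\Phi_0$ are invariant under swapping the twins of any place.

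*The candidates.* Let $D$ be the number of nodes that read a twin of $\star$. It does not depend on $K'$, so we may take $K'>D$. Suppose that $v$ is the only initial resident.

- If $v$ is a trap, the mutants never fixate.
- If $v$ is a twin of $\star$, they fixate whenever $v$ is updated before all its readers. This has probability at least $1/(D+1)$.
- Otherwise they can fixate only if $v$ is updated before all traps on $\{v\}$. This has probability at most $1/(K'+1)$.

So an optimal seed set omits $\star^+$ or $\star^-$.

*A change of basis.* The functions of one pair of twins have the basis
$$\chi_0=\mathbf 1[\text{no resident}],\quad\chi_2=\mathbf 1[\text{two residents}],\quad\chi_1=\Delta_p^2,\quad\chi_\bullet=\Delta_p .$$
A *pattern* $\beta$ assigns one of the symbols $0,1,2,\bullet$ to each place, and a type to each driver. Let $\chi_\beta$ be the product of the corresponding basis functions and the indicator of the driver types. Write $q=\sum_\beta\hat q(\beta)\chi_\beta$. The *marking* of $\beta$ is the set of places with symbol $\bullet$. A pattern determines the number of residents in each pair, so it determines $\Phi_0$ and the total flip rate $R$ of the core.

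At a pair with symbol $1$, the coefficient $\hat q$ takes the average over the two orientations of the pair. At a pair with symbol $\bullet$, it takes half their difference. Twins read the same nodes, so a flip takes both orientations to the same state, at the same rate. This contribution cancels in the difference. Flips elsewhere have rates that do not depend on the orientation. Therefore
$$\widehat{\mathcal Lq}(\beta)=\sum_{\beta'}R(\beta,\beta')\,\hat q(\beta')-R(\beta)\,\hat q(\beta),$$
where $R(\beta,\beta')\ge0$ are the rates at which a driver flips or an unmarked pair moves among $0,1,2$. These *ordinary moves* preserve the marking, and their total rate is at most $R(\beta)$.

Multiplication by $\Delta_p$ exchanges $\chi_1$ with $\chi_\bullet$ and annihilates $\chi_0$ and $\chi_2$. Multiplication by $1-\Delta_p^2$ fixes $\chi_0$ and $\chi_2$ and annihilates the other two. Say that $e$ is *enabled* at $\beta$ if every place in $F_e$ has symbol $1$ or $\bullet$, and every place in $Z_e$ has symbol $0$ or $2$. Let $\beta^e$ be the result of exchanging $1$ and $\bullet$ on $F_e$. Then (3) becomes $\hat q(0)=1$ and, for $\beta\ne0$,
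$$\big(R(\beta)+\Phi_0(\beta)\big)\,\hat q(\beta)=\sum_{\beta'}R(\beta,\beta')\,\hat q(\beta')+\sum_{e\text{ enabled}}s_e\,\hat q(\beta^e).$$

Since $\Phi_0(\beta)\ge K$, this system is strictly diagonally dominant. Iterating it expresses $\hat q(\beta)$ as an absolutely convergent sum over paths from $\beta$ to $0$, made of ordinary moves and enabled toggles. Each path contributes a positive number times the product of its signs.

*The sign.* Let $\beta_\star$ have $\bullet$ at $\star$, symbol $0$ elsewhere, and mutant drivers. Then
$$\mathrm{fp}_0(V\setminus\{\star^+\})-\mathrm{fp}_0(V\setminus\{\star^-\})=2\,\hat q(\beta_\star).$$
The toggles along any path from $\beta_\star$ to $0$ form a play. So all paths have the common sign of the plays, and it remains to exhibit one path.

Take a play that flips $\star$ only in its first step. Let $d_1$ become a resident, move the other places flipped by the first toggle from $0$ to $1$, and apply that toggle. Then move $\star$ from $1$ to $0$.

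The resident driver can now travel around the 3-cycle, so $d_1$ takes either type as often as needed. Hence every unmarked place other than $\star$ can be given any of the symbols $0,1,2$. This lets us enable each remaining toggle of the play in turn. Finally, move all places to $0$ and let the drivers become mutants. ∎

Lemmas 8 and 9, together with the upper bound of Section 2 applied to the limit chain, give our last result.

**Theorem 4.** *In the limit $r\to0$, exact fixation maximization is solvable in polynomial space and is PSPACE-hard, even on unweighted directed graphs with self-loops and with $k=n-1$.*

## 6 Conclusion

On weighted directed graphs with self-loops, any fixed rational bias $r\ne1$ makes the voter process hard to predict, even when the winner is almost certain. With floating-point weights the classification is complete: prediction takes polynomial time for $r=1$ and is PSPACE-complete otherwise. With binary weights it is #P-hard, and for $r>1$ submodularity does not help to improve on the factor $1/n$ by any constant.

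For fixed $r$ and binary weights we have not proved PSPACE-hardness, and the exact complexity between #P-hardness and PSPACE remains open. It would also be interesting to know whether the #P-hardness of prediction survives when the weights are symmetric or polynomially bounded.

## A Appendix

Throughout, $\gamma=2^{-N}$.

**The estimate in Lemma 2.** Primes refer to the linear cascade. For $j\le m$, let $d_j$ be the supremum of $\|E'_jf-E_jf\|_\infty$ over functions $f$ of the original cells with values in $[0,1]$. Then $d_m=0$. We show by downward induction that
$$\zeta+d_j\le(5\rho/\gamma)^{m-j}\,\zeta .$$

Assume this for $j$, and put $\eta=2\rho(\zeta+d_j)$. By the choice of $\zeta$ we have $\eta\le\gamma/4$. Averaging out the new cells changes each rate by at most $2\rho\zeta$, and replacing $E_j$ by $E_j'$ changes it by at most $2\rho d_j$. So $|a_j'-a_j|\le\eta$ and $|b_j'-b_j|\le\eta$. Hence $a_j'+b_j'\ge\gamma/2$, and
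$$\left|\frac{a_j'}{a_j'+b_j'}-\frac{a_j}{a_j+b_j}\right|\le\frac{\eta}{a_j'+b_j'}\le\frac{4\rho}{\gamma}(\zeta+d_j).$$
It follows that $d_{j-1}\le d_j+(4\rho/\gamma)(\zeta+d_j)$, which completes the induction. The two values differ by at most $d_0$. ∎

**Proof of Lemma 3.** Let $\mathcal L$ be the generator of the chain, and put $\mu(f)=\int_0^1\mathbb E f(y(t))\,dt$. Let $e_j$ be the supremum of $|\mu(f-E_jf)|$ over functions $f$ with values in $[0,1]$. Then $e_m=0$, and it suffices to bound $e_0$. Define
$$\mathcal L_j\varphi=\big((1-y_j)A_j-y_jB_j\big)\big(\varphi|_{y_j=1}-\varphi|_{y_j=0}\big).$$

Given $f$, put $\varphi=E_jf/(a_j+b_j)$. This function depends only on $y_1,\dots,y_j$ and takes values in $[0,1/\gamma]$. Checking the cases $y_j=0$ and $y_j=1$ gives
$$E_j\mathcal L_j\varphi=E_{j-1}f-E_jf.\tag{4}$$

By Dynkin's formula, $|\mu(\mathcal L\varphi)|\le1/\gamma$. Cells faster than $j$ do not contribute to $\mathcal L\varphi$. Each slower cell flips at rate at most $2\rho\Lambda^{j-1}+1$, and the rate of cell $j$ is off by at most $1$. So
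$$\|\mathcal L\varphi-\Lambda^j\mathcal L_j\varphi\|_\infty\le\frac{3\rho m\Lambda^{j-1}}\gamma,\qquad\text{and hence}\qquad|\mu(\mathcal L_j\varphi)|\le\frac{4\rho m}{\gamma\Lambda}.$$

The function $\mathcal L_j\varphi$ takes values in an interval of length $4\rho/\gamma$. Therefore $|\mu(\mathcal L_j\varphi-E_j\mathcal L_j\varphi)|\le(4\rho/\gamma)\,e_j$. Combining these bounds with (4),
$$e_{j-1}\le e_j+\frac{4\rho}\gamma\Big(e_j+\frac m\Lambda\Big).$$
Thus $e_{j-1}+m/\Lambda\le(5\rho/\gamma)(e_j+m/\Lambda)$, and so $e_0\le(5\rho/\gamma)^m\,m/\Lambda$. Taking $f=y_1$ proves the lemma. ∎
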